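# Critical Contrasts for Lipschitz Continuity of the Dirichlet-to-Neumann Map of Polygonal Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

The error analysis of diffusion-based data completion by Chen, Yang and Yi rests on a Lipschitz estimate for the Dirichlet-to-Neumann (DtN) map in the vertices of a nondegenerate convex polygon. We determine how far this estimate extends. We consider homogeneous inclusions of conductivity contrast $K>1$ that keep a fixed distance from the boundary of the unit ball. For every $n$ and $K$, we find the order of the modulus of continuity on all simple $n$-gons in the plane. The DtN map is Lipschitz at every contrast if $n\le4$. It is Lipschitz exactly for $K<(\phi+\sqrt\phi)^2$ if $n=5$, where $\phi$ is the golden ratio, and exactly for $K<3+2\sqrt2$ if $n\ge6$. At the threshold the modulus is $\delta\log(1/\delta)$, and above it the modulus is an explicit power of $\delta$. The modulus for hexagons is also the sharp one for polyhedral conductivities in every dimension. Finally, convex inclusions admit one Lipschitz constant with no condition on sides or angles, whereas on simple $n$-gons the constant grows faster than $n$ at every contrast.

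## 1 Introduction

Electrical impedance tomography (EIT) infers the conductivity of a body from its DtN map. Because the problem is severely ill-posed, the conductivity is often taken from a finite-dimensional family, and polygonal inclusions are a standard choice. The regularity of the map from vertices to measurements then enters shape optimization [4], inverse stability estimates [3, 9], and the analysis of learned priors.

Chen, Yang and Yi [7] use this regularity to analyze the completion of DtN data by a conditional diffusion model. Their Theorem 4.10 is a chartwise Lipschitz estimate whose constant does not involve the number $n$ of vertices. It applies to convex polygons with sides of length at least $d_1$ and angles in $[\beta_0,\pi-\beta_0]$. As they note, these conditions force $n\le2\pi/\beta_0$, and the constant blows up as $d_1$ or $\beta_0$ tends to zero. We ask which of the restrictions are needed.

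Earlier results are of two kinds. The first kind concerns a fixed geometry. Beretta, Francini and Vessella [4, 5] proved shape differentiability for polygonal inclusions and certain polygonal partitions, and Hanke [10] bounded the derivative near any given simple polygon. No contrast is exceptional for a single polygon, whose corner exponents always exceed $1/2$ [2]. Stronger singularities occur where interfaces cross. Kellogg [13] and Petzoldt [19] studied these on fixed partitions, and Piccinini and Spagnolo [20] showed that the checkerboard has the worst pointwise exponent among planar scalar conductivities.

The second kind holds for all geometries and comes from higher integrability of the gradient [17, 15]. In the plane it yields Hölder continuity in the vertices with any exponent below $K^{-1/2}$, so it never gives a Lipschitz bound.

We prove estimates that are both uniform in the geometry and sharp in the displacement. Unless stated otherwise, the inclusion has conductivity $\kappa\ne1$ in a unit background and stays at distance $d_0>0$ from the boundary. Put $K=\max\{\kappa,1/\kappa\}$ and $k=(K-1)/(K+1)$. Our contributions are the following.

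- **Sharp modulus for every $n$ and $K$.** On simple $n$-gons, the largest change of the DtN map under vertex displacements of size $\delta$ has order $\delta$, $\delta\log(1/\delta)$ or $\delta^{2\lambda_n}$, according as $K$ is below, at or above the critical contrast in the table (Corollary 5.3). The extremal pentagons and hexagons have nondegenerate sides and angles.

| Vertices | $\pi\lambda_n$ | Critical contrast |
|---|---|---|
| $n=3,4$ | $\arccos k+\pi/2$ | $\infty$ |
| $n=5$ | $\arccos k+\arccos k^2$ | $(\phi+\sqrt\phi)^2\approx8.35$ |
| $n\ge6$ | $2\arccos k$ | $3+2\sqrt2\approx5.83$ |

- **The same threshold in all dimensions.** The modulus for hexagons holds for every conductivity of contrast at most $K$ that is constant between $N$ hyperplanes, with a constant polynomial in $N$. It is attained in every dimension (Theorems 4.4 and 5.2).

- **Dependence on the number of vertices.** For convex inclusions, a global Lipschitz estimate holds with a constant depending only on $\kappa$, $d_0$ and the dimension (Theorem 4.5). For simple $n$-gons and every $\kappa\ne1$, the constant is at least $cn^{1+\tau}$ with $\tau>0$ (Theorem 5.5). It is $o(n^2)$ when $K<3+2\sqrt2$ (Theorem 4.3).

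The checkerboard exponent itself is classical. The main new point is that nearly touching, parallel or concurrent interfaces cost nothing beyond this exponent, in any dimension and including the endpoint.

Section 2 fixes the setting, and Section 3 develops the method. Section 4 proves the upper bounds, and Section 5 constructs the examples. Technical proofs are in the appendices.

## 2 Problem Setup

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$. Fix $d_0\in(0,1)$ and let $\Omega_0=\{|x|\le1-d_0\}$. All conductivities are measurable with values between $\min\{1,\kappa\}$ and $\max\{1,\kappa\}$. A *solution* is a real $H^1$ weak solution of $\nabla\cdot(\gamma\nabla u)=0$. Multiplying $\gamma$ by a constant preserves solutions, so in local statements we may assume $1\le\gamma\le K$.

Let $u_\gamma^f$ be the solution in $\Omega$ with trace $f$. The DtN map is the symmetric operator with
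$$\langle\Lambda_\gamma f,f\rangle=\int_\Omega\gamma|\nabla u_\gamma^f|^2 .$$
We write $\|\cdot\|$ for the operator norm from $H^{1/2}(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$. For a symmetric operator $A$, it is the supremum of $|\langle Af,f\rangle|$ over unit vectors $f$.

**Polygonal inclusions.** For a set $P$, let $\gamma_P=1+(\kappa-1)\mathbf 1_P$ and $\Lambda_P=\Lambda_{\gamma_P}$. For $d=2$, let $\mathcal V_n$ consist of the lists $v=(v_0,\dots,v_{n-1})$ of distinct points that trace, counterclockwise, the boundary of a simple polygon $P(v)\subset\Omega_0$. Using the vertex norm of [7], define
$$\omega_n(\delta)=\sup\Big\{\|\Lambda_{P(v)}-\Lambda_{P(w)}\|:\ v,w\in\mathcal V_n,\ \max_i|v_i-w_i|\le\delta\Big\}.$$
Inserting midpoints of edges shows that $\omega_n\le\omega_{n+1}$. The Lipschitz constant is $\mathrm{Lip}_n=\sup_{0<\delta\le1/2}\omega_n(\delta)/\delta\in(0,\infty]$.

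**Exponents.** Let $\lambda_n$ be as in the table and put $a=\arctan K^{-1/2}$, so that $\cos2a=k$. Then
$$0<\lambda_*:=\lambda_6=\frac{4a}{\pi}<\lambda_5<\lambda_3=\frac12+\frac{2a}\pi<1 .$$
For $0<\delta\le1/2$, set
$$m_\lambda(\delta)=\begin{cases}\delta,&\lambda>1/2,\\ \delta\log(1/\delta),&\lambda=1/2,\\ \delta^{2\lambda},&\lambda<1/2.\end{cases}$$
For fixed $\lambda$, this is comparable to $\delta\int_\delta^1r^{2\lambda-2}\,dr$.

**Notation.** Constants $c,C>0$ depend only on $d,\kappa,d_0$ unless stated otherwise. We write $S^\delta=\{x:\operatorname{dist}(x,S)<\delta\}$. For a given solution $u$, its energy measure is $\mu(S)=\int_S|\nabla u|^2$. A *flat* is an affine subspace $F$, and $\Pi_F$ is the orthogonal projection onto its direction space.

## 3 Method

We first reduce the problem to the energy in a thin layer around an interface. We then bound this energy by the energy near a set of lower dimension.

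### 3.1 Reduction to an energy estimate

The following consequences of the monotonicity inequalities [11, 12] are standard.

**Lemma 3.1 (Monotonicity).** Let $u=u_\gamma^f$. If $\gamma'=\gamma$ outside $S$, then $|\langle(\Lambda_{\gamma'}-\Lambda_\gamma)f,f\rangle|\le C\mu(S)$. If $\gamma=\gamma_P$ and $P\subset Q$, then $|\langle(\Lambda_Q-\Lambda_P)f,f\rangle|\ge c\,\mu(Q\setminus P)$.

*Proof.* Both claims follow from
$$\int_\Omega\frac{\gamma}{\gamma'}(\gamma'-\gamma)|\nabla u|^2\le\langle(\Lambda_{\gamma'}-\Lambda_\gamma)f,f\rangle\le\int_\Omega(\gamma'-\gamma)|\nabla u|^2 .$$
The right inequality is the Dirichlet principle. For the left one, put $u'=u_{\gamma'}^f$ and integrate $\gamma'|\nabla u'|^2\ge2\gamma\nabla u\cdot\nabla u'-\gamma^2|\nabla u|^2/\gamma'$, using $\int\gamma\nabla u\cdot\nabla u'=\int\gamma|\nabla u|^2$. ∎

### 3.2 Energy near a flat

**Lemma 3.2 (Angle between flats).** Let $F,F'$ be nonparallel flats of equal dimension. There is a flat $Z(F,F')\subset F$ of one dimension less such that
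$$\|\Pi_F-\Pi_{F'}\|\operatorname{dist}(x,Z(F,F'))\le\operatorname{dist}(x,F')\qquad(x\in F).$$
For hyperplanes, $Z(F,F')=F\cap F'$.

*Proof.* Since the dimensions agree, $\|\Pi_F-\Pi_{F'}\|=|\Pi_Fe|$ for some unit vector $e\perp F'$. Fix $x'\in F'$. The function $e\cdot(x-x')$ has modulus at most $\operatorname{dist}(x,F')$, and its gradient along $F$ is $\Pi_Fe$. Let $Z(F,F')$ be its zero set in $F$. ∎

Let $H_1,\dots,H_N$ be distinct hyperplanes. We call the nonempty intersections $H_i\cap H_j$, $i\ne j$, *ridges*. Let $\Sigma$ be the union of $Z(L,L')$ over ordered pairs of nonparallel ridges. It consists of at most $N^4$ flats of codimension three, and it is empty if $d=2$.

**Lemma 3.3 (Local layer estimate).** Let $u$ be a solution in $B=B(x,\rho)$, where $\gamma$ is constant on each component of $B\setminus\bigcup_iH_i$. Let $x\in F$, and assume one of the following.

(i) $F$ is one of the hyperplanes, no ridge meets $B$, and $\beta=1$.

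(ii) $F$ is a ridge, $\Sigma\cap B=\emptyset$, and $0<\beta\le2\lambda_*$.

Then, for all $\delta>0$,
$$\mu\big(F^\delta\cap B(x,c_0\rho)\big)\le C(\delta/\rho)^\beta\mu(B(x,\rho)).\tag{1}$$
The constants $c_0\in(0,1)$ and $C$ depend only on $d$ and $K$.

The proof is in Appendix A. It differentiates the equation along Lipschitz vector fields that are tangent to all the hyperplanes at once. Tangential differentiation is familiar for laminates and composites [8, 16]. The construction of the fields follows the idea of Mostowski's Lipschitz stratifications [18].

### 3.3 Summation over scales

**Lemma 3.4 (Descent).** Let $F,Z$ be closed sets and $0<\beta\le2$. Suppose that (1) holds whenever $x\in F$ and $B(x,\rho)\subset\Omega\setminus Z$. Let $\Omega'\subset\Omega''\subset\Omega$ be concentric balls whose radii differ by $h_0>0$. Then, for $0<\delta\le1$,
$$\mu(F^\delta\cap\Omega')\le C\delta^\beta\Big(\mu(\Omega)+\int_\delta^1\mu(Z^r\cap\Omega'')\,r^{-\beta-1}\,dr\Big),$$
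where $C$ also depends on $h_0$.

*Proof.* Put $\rho(x)=\min\{\operatorname{dist}(x,Z),h_0\}$, and let $W$ be the set of $x\in F^\delta\cap\Omega'$ with $c_0\rho(x)\ge8\delta$. For $x\in W$, choose $x'\in F$ with $|x-x'|<\delta$ and apply (1) in $B(x',\rho(x)/4)$. This gives
$$\mu\big(F^\delta\cap B(x,c_0\rho(x)/8)\big)\le C(\delta/\rho(x))^\beta\mu\big(B(x,\rho(x)/2)\big).$$

By the Vitali lemma, countably many of the balls on the left cover $W$ and become disjoint when shrunk by a factor of five. Since $\rho$ is 1-Lipschitz, the corresponding balls on the right have bounded overlap, and $\rho$ is comparable to $\rho(x)$ on each. At points of $F^\delta\cap\Omega'$ outside $W$ we have $\delta/\rho\ge c_0/8$. Hence
$$\mu(F^\delta\cap\Omega')\le C\int_{\Omega''}\min\{1,\delta/\rho\}^\beta\,d\mu=C\beta\delta^\beta\int_\delta^\infty\mu(\{\rho<r\}\cap\Omega'')\,r^{-\beta-1}\,dr.$$
For $r\le h_0$ we have $\{\rho<r\}=Z^r$. The range $r>h_0$ contributes at most $C\delta^\beta\mu(\Omega)$. ∎

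## 4 Continuity Analysis

This section proves the upper bounds. Section 4.1 estimates the energy near a vertex. Sections 4.2 and 4.3 apply the descent lemma once for polygons and twice for polyhedra. Section 4.4 treats convex inclusions by a separate argument.

### 4.1 Energy decay at a vertex

For measurable $\sigma:\mathbb R/2\pi\mathbb Z\to[1,K]$, let $\lambda(\sigma)>0$ be the square root of the first positive eigenvalue of
$$-(\sigma\Theta')'=\lambda^2\sigma\Theta.\tag{2}$$
Thus $\min_{t\in\mathbb R}\int\sigma(\Theta-t)^2\le\lambda(\sigma)^{-2}\int\sigma\Theta'^2$ for all periodic $\Theta\in H^1$.

**Lemma 4.1 (Angular eigenvalues).**

(i) For every $\sigma$, $\lambda(\sigma)\ge\lambda_*$.

(ii) If $\sigma$ has values in $\{1,K\}$ and at most two jumps, then $\lambda(\sigma)\ge\lambda_3$.

(iii) If $\sigma$ has values in $\{1,K\}$ and four jumps, of which two consecutive ones are antipodal, then $\lambda(\sigma)\ge\lambda_5$.

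(iv) $|\lambda(\sigma)-\lambda(\tilde\sigma)|\le C\|\sigma-\tilde\sigma\|_{L^1}$.

The proof is in Appendix B. Part (i) and the following differential inequality are due to Piccinini and Spagnolo [20].

Let $u$ be a planar solution. Let $E(r)=\int_{B_r}\gamma|\nabla u|^2$ on concentric disks, and let $\sigma_r$ be the angular profile of $\gamma$ on $\partial B_r$. For almost every $r$ and every constant $t$, we have $E(r)=\int_{\partial B_r}\gamma(u-t)\partial_ru$. Optimizing $t$ and using Cauchy–Schwarz gives
$$rE'(r)\ge2\lambda(\sigma_r)E(r).\tag{3}$$
In particular,
$$E(r)\le(r/R)^{2\lambda_*}E(R)\qquad(r\le R).\tag{4}$$

**Lemma 4.2 (Vertex decay).** Let $v\in\mathcal V_n$, and let $u$ be a solution in $\Omega$ for $\gamma_{P(v)}$. Then $\mu(B(v_i,r)\cap\Omega)\le Cr^{2\lambda_n}\mu(\Omega)$ for all $i$ and $r>0$.

*Proof.* We may assume $r\le d_0$ and $i=0$. For $n\ge6$, use (4). Let $n\le5$, and let $\mathcal D$ be the set of positive distances from $v_0$ to the vertices and edges. Put
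$$\eta(r)=\sum_{\rho\in\mathcal D}\min\{r/\rho,\rho/r\},\qquad\text{so that}\quad\int_0^\infty\eta(r)\,\frac{dr}r\le20.$$
By (3), it suffices to show $\lambda(\sigma_r)\ge\lambda_n-C\eta(r)$. We may assume $\eta=\eta(r)\le1/10$.

Every vertex and edge is then either *near*, at distance at most $\eta r$ from $v_0$, or *far*, at distance at least $r/\eta$. Far edges miss the circle $\partial B(v_0,r)$. A near edge crosses it once for each far endpoint, within angle $\arcsin\eta$ of the direction of that endpoint.

Move each jump of $\sigma_r$ to the direction of the corresponding endpoint. This changes $\sigma_r$ by $O(\eta)$ in $L^1$. The two jumps belonging to a far vertex with two near edges cancel. Hence the number of remaining jumps is at most the number of vertices joining a near edge to a far edge. If that number is at most two, Lemma 4.1(ii) and (iv) finish the proof.

Both edges at $v_0$ are near, so only one case remains: $n=5$, the edges $[v_1,v_2]$ and $[v_3,v_4]$ are far, and $[v_2,v_3]$ is near. The original $\sigma_r$ then has exactly four jumps. Two are the ends of a chord on $[v_2,v_3]$, and they are antipodal up to $O(\eta)$. The other two lie on one side of this chord, because the edges at $v_0$ do not meet it. Rescale both arcs cut off by the chord to length $\pi$. This moves the jumps by $O(\eta)$, and Lemma 4.1(iii) and (iv) apply. ∎

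### 4.2 Simple polygons

**Theorem 4.3 (Upper bound for polygons).** For $d=2$, $n\ge3$ and $0<\delta\le1/2$,
$$\omega_n(\delta)\le Cn^2m_{\lambda_n}(\delta).$$
If $K<3+2\sqrt2$, then $\lambda_*>1/2$ and $\mathrm{Lip}_n\le Cn^{1+1/(2\lambda_*)}$.

*Proof.* Let $v,w$ be as in the definition of $\omega_n(\delta)$. Let $u$ be the solution for $\gamma_{P(v)}$ with boundary data of norm one, so that $\mu(\Omega)\le C$.

The linear homotopy between the two boundaries avoids every point farther than $\delta$ from $\partial P(v)$. The winding numbers about such a point agree, so it is not in $P(v)\triangle P(w)$. By Lemma 3.1, it suffices to bound the sum of $\mu(F^\delta\cap\Omega_0)$ over the $n$ edges $F$ of $P(v)$.

Let $Z$ be the vertex set. In a disk that avoids $Z$, the edges form disjoint chords, so Lemma 3.3(i) applies. Lemmas 3.4 and 4.2 give
$$\mu(F^\delta\cap\Omega_0)\le C\delta\Big(1+\int_\delta^1\min\{1,nr^{2\lambda_n}\}\,\frac{dr}{r^2}\Big)\le Cn\,m_{\lambda_n}(\delta).$$
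This proves the first claim.

The condition $\lambda_*>1/2$ means $K<\cot^2(\pi/8)=3+2\sqrt2$. In that case, replace $\lambda_n$ by $\lambda_*$ and split the integral at $r=n^{-1/(2\lambda_*)}$. Both parts are at most $Cn^{1/(2\lambda_*)}$. ∎

### 4.3 Polyhedral conductivities

**Theorem 4.4 (Upper bound in all dimensions).** Let $d\ge2$ and $0<\delta\le1/2$. Let $\gamma$ be constant on each component of $\Omega\setminus\bigcup_{i=1}^NH_i$. Then every solution in $\Omega$ satisfies
$$\mu(H_i^\delta\cap\Omega_0)\le CN^6m_{\lambda_*}(\delta)\,\mu(\Omega).\tag{5}$$
Consequently, if a conductivity $\gamma'$ equals $\gamma$ outside $\Omega_0\cap\bigcup_iH_i^\delta$, then
$$\|\Lambda_{\gamma'}-\Lambda_\gamma\|\le CN^7m_{\lambda_*}(\delta).$$

*Proof.* Normalize $\mu(\Omega)=1$, and let $\Omega_j=B(0,1-2^{-j}d_0)$ for $j=1,2$. The De Giorgi–Nash theorem and Caccioppoli's inequality give $\alpha=\alpha(d,K)\in(0,1)$ such that
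$$\mu(B(x,r)\cap\Omega)\le Cr^{d-2+2\alpha}\qquad(x\in\Omega_2).$$
The set $\Sigma^r\cap\Omega_2$ is covered by $CN^4r^{3-d}$ such balls. Hence $\mu(\Sigma^r\cap\Omega_2)\le CN^4r^{1+2\alpha}$ for $r\le1$.

Put $\lambda'=\min\{\lambda_*,(1+\alpha)/2\}$, and note that $m_{\lambda'}=m_{\lambda_*}$. For a ridge $L$, apply Lemmas 3.3(ii) and 3.4 with $\beta=2\lambda'$ and $Z=\Sigma$. Since $2\alpha-2\lambda'>-1$, we obtain
$$\mu(L^r\cap\Omega_1)\le CN^4r^{2\lambda'}\qquad(r\le1).$$
Now apply Lemmas 3.3(i) and 3.4 with $F=H_i$ and with $Z$ the union of the at most $N^2$ ridges. This gives (5), and Lemma 3.1 gives the last claim. ∎

### 4.4 Convex inclusions

For convex polygons, the Hausdorff distance $d_H$ is at most the largest vertex displacement. The next theorem therefore removes the charts and the parameters $d_1,\beta_0$ from the Lipschitz estimate of [7].

**Theorem 4.5 (Uniform bound for convex inclusions).** For all convex bodies $P,Q\subset\Omega_0$ in dimension $d\ge2$,
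$$\|\Lambda_P-\Lambda_Q\|\le C\,d_H(P,Q).$$

*Proof.* We may assume $\delta=d_H(P,Q)<d_0/2$. Let $u_0$ be the harmonic extension of a unit vector $f$. Its gradient is uniformly bounded and Lipschitz on $\Omega_1=B(0,1-d_0/2)$. For $A\subset\Omega_1$, put
$$D(A):=\langle(\Lambda_A-\Lambda_\emptyset)f,f\rangle=\min_{w\in H_0^1(\Omega)}\Big\{\int_\Omega|\nabla w|^2+(\kappa-1)\int_A|\nabla u_0+\nabla w|^2\Big\}.$$
The minimizer satisfies $\int\gamma_A|\nabla w|^2=-(\kappa-1)\int_A\nabla u_0\cdot\nabla w$. Therefore $\|\nabla w\|_2^2+|D(A)|\le C|A|$.

The function $\operatorname{sign}(\kappa-1)D$ increases under inclusion. By the symmetry between $P$ and $Q$, it suffices to find $P'\supset Q$ with $|D(P')-D(P)|\le C\delta$.

Let $B(x_0,r)$ be a largest ball in $P$, and put $t=\delta/r$. Convexity gives $|P|\le r\operatorname{Per}(P)\le Cr$. Fix $\zeta\in C_c^\infty(\Omega_1)$ equal to one on $\Omega_0$. For $t\le t_0(d,d_0)$, the map $\Phi(x)=x+t\zeta(x)(x-x_0)$ is a diffeomorphism of $\Omega$ preserving $\Omega_1$, and
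$$P':=\Phi(P)=x_0+(1+t)(P-x_0)\supset P+\overline B(0,\delta)\supset Q.$$
Use $w\circ\Phi^{-1}$ as a competitor for $P'$, where $w$ is the minimizer for $P$. A change of variables gives
$$D(P')\le D(P)+Ct\big(\|\nabla w\|_2^2+|P|\big)\le D(P)+C\delta.$$
The same argument with $\Phi^{-1}$ gives $D(P)\le D(P')+C\delta$.

If $t>t_0$, take $P'=P+\overline B(0,\delta)$. Then $|P'|\le|P|+C\delta\le C\delta$, so both $D(P)$ and $D(P')$ are $O(\delta)$. ∎

## 5 Extremal Examples

### 5.1 Pinched polygons

For $\lambda\in\{\lambda_5,\lambda_*\}$, put $q=\cot(a/\lambda)\ge1$. For $0\le t\le\ell/2$, let $g_t(x_1)=q|x_1|+t(1-|x_1|/\ell)$. We use two families:
$$\begin{aligned}
\text{pentagons }(d=2,\ \lambda=\lambda_5):\quad&P_t=\{|x_1|\le\ell,\ 0\le x_2\le g_t(x_1)\},\\
\text{hexagons }(d\ge2,\ \lambda=\lambda_*):\quad&P_t=\{|x_1|\le\ell,\ |x_2|\le g_t(x_1)\}\times[-\ell,\ell]^{d-2}.
\end{aligned}$$
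Here $\ell>0$ is fixed so small that these sets and $[-\ell,\ell]^d$ lie in $\Omega_0$. For $t>0$ the polygons are simple. Their sides have length at least $\ell$, and their angles stay away from $0$, $\pi$ and $2\pi$. Corresponding vertices of $P_s$ and $P_t$ are within $|t-s|$ of each other. In $B(0,\ell)$, the limit $P_0$ is a cone.

**Lemma 5.1 (Singular solution).** For either family, $\gamma_{P_0}$ has a solution $U$ in $B(0,\ell)$ with
$$|\nabla U|^2\ge c\,(x_1^2+x_2^2)^{\lambda-1}.$$
Moreover, $U$ is a limit in $H^1(B(0,\ell/2))$ of solutions in $\Omega$ with polynomial boundary data.

The proof is in Appendix C.

**Theorem 5.2 (Matching lower bound).** For either family there are a polynomial $f$ of unit $H^{1/2}$ norm and $t_0>0$ with the following property. For every $t\in(0,t_0]$ there is $s\in(0,t)$ such that
$$|\langle(\Lambda_{P_t}-\Lambda_{P_s})f,f\rangle|\ge c\,m_\lambda(t).$$
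In particular, the modulus in Theorem 4.4 is sharp in every dimension, already for $N=2d+2$.

*Proof.* Write $x=(x_1,x_2,z)$. Fix a small $\ell'>0$ such that, for $t<\ell'$, the set
$$S_t=\{t<x_1<\ell',\ qx_1<x_2<qx_1+t/2,\ |z|<\ell'\}$$
lies in $(P_t\setminus P_0)\cap B(0,\ell/4)$. For small $t$, Lemma 5.1 gives
$$\int_{S_t}|\nabla U|^2\ge ct\int_t^{\ell'}x_1^{2\lambda-2}\,dx_1\ge c_1m_\lambda(t).$$

On the other hand, every solution $V$ for $\gamma_{P_0}$ in $B(0,\ell/2)$ satisfies
$$\int_{S_t}|\nabla V|^2\le C_1m_\lambda(t)\int_{B(0,\ell/2)}|\nabla V|^2.\tag{6}$$
For hexagons, this is (5) after rescaling. For pentagons, apply the rescaled Lemmas 3.3(i) and 3.4 to the ray $F=\{x_2=qx_1,\ x_1\ge0\}$ with $Z=\{0\}$. The required decay at the origin follows from (3) and Lemma 4.1(iii).

By Lemma 5.1, choose a solution $u$ in $\Omega$ with polynomial data $f$ and
$$C_1\int_{B(0,\ell/2)}|\nabla(u-U)|^2\le c_1/4.$$
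Applying (6) to $u-U$ gives $\mu(S_t)\ge c_1m_\lambda(t)/4$ for all small $t$ at once. By Lemma 3.1,
$$|\langle(\Lambda_{P_t}-\Lambda_{P_0})f,f\rangle|\ge c\,m_\lambda(t),\qquad|\langle(\Lambda_{P_s}-\Lambda_{P_0})f,f\rangle|\le C\mu(P_s\setminus P_0).$$
The last quantity tends to zero with $s$. Take $s$ small and normalize $f$. ∎

**Corollary 5.3 (Sharp modulus).** For $d=2$, $\kappa\ne1$, $n\ge3$ and $0<\delta\le1/2$,
$$c\,m_{\lambda_n}(\delta)\le\omega_n(\delta)\le Cn^2m_{\lambda_n}(\delta).$$
Hence $\mathrm{Lip}_n<\infty$ exactly when $K$ is below the critical contrast in the table.

*Proof.* The upper bound is Theorem 4.3. Since $\omega_n(\delta)$ is nondecreasing in $n$ and $\delta$, Theorem 5.2 gives the lower bound for $n\ge5$.

For $n=3,4$, let $T_t$ be the triangle with vertices $(\pm\ell,0)$ and $(0,t)$, and take $f=x_1$. By Lemma 3.1, $|\langle(\Lambda_{T_t}-\Lambda_\emptyset)f,f\rangle|$ is comparable to $t$. Comparing $T_t$ with $T_s$ as $s\to0$ gives $\omega_3(t)\ge ct$.

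Finally, $\mathrm{Lip}_n<\infty$ exactly when $\lambda_n>1/2$. For $n=5$ this reads $k^2+k^4<1$, that is, $k<\phi^{-1/2}$ or $K<(\phi+\sqrt\phi)^2$. For $n\ge6$ it reads $K<3+2\sqrt2$, and for $n\le4$ it always holds. ∎

### 5.2 Polygons with many vertices

The perimeter of an $n$-gon in $\Omega$ is $O(n)$, which suggests $\mathrm{Lip}_n=O(n)$ at small contrast. This is false. We concentrate energy along a segment by a multiscale construction, in the spirit of singular elliptic measures [6], and then place many edges next to that segment.

We use two standard facts about quasiconformal maps [1].

(Q1) For measurable $E\subset\Omega_0\subset\mathbb C$, the equation
$$\bar\partial\Psi=\frac{1-\gamma_E}{1+\gamma_E}\,\overline{\partial\Psi}\tag{7}$$
has a unique *principal solution* $\Psi=z+O(1/z)$ in $H^1_{\rm loc}(\mathbb C)$. It is a $K$-quasiconformal homeomorphism. The function $u=\operatorname{Re}\Psi$ is a solution for $\gamma_E$, and $|D\Psi|\le C|\nabla u|$.

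(Q2) The $K$-quasiconformal maps of $\mathbb C$ that are conformal outside $\overline\Omega$ with $\Psi=z+O(1/z)$ form a family that is compact under locally uniform convergence and bounded in $H^1_{\rm loc}$. The same holds for all $K$-quasiconformal maps of $\mathbb C$ with $\Psi(0)=0$ and $|\Psi(1)|=1$.

By weak convergence of gradients, (7) passes to the limit in these families whenever the coefficients converge almost everywhere.

Let $M\ge3$ and $J\ge1$ be integers, and let $\mathcal I_j$ be the partition of $[0,\ell]$ into $M^j$ equal intervals. For $I=[x,x+|I|]$, let $Q_I=(x,0)+|I|\,[1/3,2/3]^2$. Let $E$ be the union of the squares $Q_I$ over $I\in\mathcal I_j$ and $1\le j\le J$. We write $\Psi$ for its principal solution and $\Delta_I\Psi$ for the increment of $\Psi$ over $I$.

**Lemma 5.4 (Gain at each scale).** There is $M\ge3$ such that, for all $J$, all $1\le j\le J$ and all $I\in\mathcal I_j$,
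$$\sum_{I'\in\mathcal I_{j+1},\,I'\subset I}\frac{|\Delta_{I'}\Psi|^2}{|I'|}\ge\Big(1+\frac1M\Big)\frac{|\Delta_I\Psi|^2}{|I|}.$$

*Proof.* Otherwise, for each $M$ the inequality fails for some $J$ and some $I=[x,x+|I|]$. Put
$$\Psi_M(z)=\frac{\Psi(x+|I|z)-\Psi(x)}{|\Delta_I\Psi|}.$$
After this rescaling, coarser rows of squares lie above height $M/3$ and finer rows lie below height $1/M$. Along a subsequence, the indicators of the rescaled sets therefore converge almost everywhere to that of a single row $E_\infty$ of disjoint squares. This row contains $[1/3,2/3]^2$. By (Q2), we may assume that $\Psi_M$ converges locally uniformly to a solution $\Psi_\infty$ of (7) for $E_\infty$. Put $b=\Psi_\infty(1)$, so that $|b|=1$.

Let $p_M$ be the piecewise linear interpolant of $\Psi_M$ on $[0,1]$ with mesh $1/M$. The assumed failure gives
$$\int_0^1|p_M'-\Psi_M(1)|^2=\int_0^1|p_M'|^2-1<\frac1M.$$
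Hence $\Psi_\infty(z)=bz$ on $[0,1]$. The map $\Psi_\infty$ is holomorphic on the connected set $\mathbb C\setminus E_\infty$, so it equals $bz$ there. It is continuous, and its components are harmonic in each square, so it equals $bz$ in the squares too. This contradicts (7), because $\kappa\ne1$. ∎

**Theorem 5.5 (Superlinear growth).** Let $d=2$. For every $\kappa\ne1$ there is $\tau>0$ such that $\mathrm{Lip}_n\ge cn^{1+\tau}$ for all $n\ge3$.

*Proof.* Fix $M$ from Lemma 5.4 and define $\tau$ by $M^\tau=1+1/M$. By (Q2), $|\Psi(\ell)-\Psi(0)|\ge c$. Cauchy–Schwarz on $\mathcal I_1$, followed by $J$ applications of Lemma 5.4, gives
$$\sum_{I\in\mathcal I_{J+1}}\frac{|\Delta_I\Psi|^2}{|I|}\ge cM^{\tau J}.\tag{8}$$

For small $s>0$, form a polygon $P$ by adding the following rectangles to $E$:

- a spine $[-s,0]\times[0,\ell]$;
- a bar $[0,\ell]\times[y_j-s,y_j]$ under the $j$-th row, where $y_j=\ell M^{-j}/3$;
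- teeth $[0,\ell]\times[2is,(2i+1)s]$ for $1\le i\le M^J$.

This polygon is simple and has at most $20M^J$ vertices. As $s\to0$, its principal solution $\Psi^s$ converges locally uniformly to $\Psi$, by (Q2) and uniqueness.

For small $s$, inequality (8) therefore holds with $c/2$ for $x\mapsto\Psi^s(x+iy)$ whenever $0\le y\le(2M^J+2)s$. Put $u=\operatorname{Re}\Psi^s$. By Cauchy–Schwarz and (Q1), for almost every such $y$,
$$\int_0^\ell|\nabla u(x,y)|^2\,dx\ge cM^{\tau J}.$$

Raise the upper edge of each tooth by $\delta=s/2$. The resulting polygon $Q\supset P$ is simple, and $\mu(Q\setminus P)\ge c\delta M^{(1+\tau)J}$. Since $\|u\|_{H^1(\Omega)}\le C$, Lemma 3.1 yields $\mathrm{Lip}_{20M^J}\ge cM^{(1+\tau)J}$. Monotonicity in $n$ and $\mathrm{Lip}_3>0$ complete the proof. ∎

## 6 Conclusion and Discussion

For convex inclusions, the Lipschitz estimate of [7] needs no condition on sides or angles. Without convexity, its independence of $n$ fails at every contrast, and Lipschitz continuity itself fails from an explicit contrast onward once $n\ge5$. These contrasts are moderate. At $\kappa=8$, the upper end of the range used for the disk data in [7], the sharp Hölder exponent for hexagons is about $0.865$. One trigonometric polynomial detects the loss, so it persists in every sufficiently fine Fourier discretization.

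These examples do not contradict the diffusion guarantee of [7], and its covering argument survives without convexity. Theorem 4.3 gives $\omega_n(\delta)\le Cn^2\delta^{\lambda_*}$. Covering the vertex lists then bounds the $\varepsilon$-entropy of the DtN maps of all simple $n$-gons in $\Omega_0$ by $Cn\log(n/\varepsilon)$ for $\varepsilon\le1$.

Two questions remain. First, we have not determined the exact growth of $\mathrm{Lip}_n$ below the critical contrast. Our bounds place its exponent between $1+\tau$ and $1+1/(2\lambda_*)<2$. Second, Lipschitz stratifications also exist for semialgebraic sets, and it would be interesting to know whether Theorem 4.4 extends to curved interfaces of bounded degree.

## A Proof of Lemma 3.3

Rescale to $B=B(0,1)$ and $\mu(B)=1$. Since (1) is trivial for $\delta\ge c_0$, we may assume $\delta<c_0$, and in case (ii) also $\beta=2\lambda_*$.

### A.1 Tangent vector fields

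Let $e$ be a unit vector parallel to $F$. We construct a 6-Lipschitz field $Y$ on $\mathbb R^d$ which, within $B(0,1/4)$, equals $e$ on $F$ and is tangent to every $H_i$. By Kirszbraun's extension theorem, it suffices to define $Y$ on the hyperplanes. Write $\Pi_i=\Pi_{H_i}$.

In case (i), put $Y=\Pi_ie$ on $H_i\cap B(0,1/2)$. These points are at distance at least $1/2$ from all ridges, so $Y$ is 2-Lipschitz by Lemma 3.2.

In case (ii), first put $\tilde Y=\Pi_Le$ on $L\cap B(0,1/2)$ for each ridge $L$. Since $\Sigma\cap B=\emptyset$, Lemma 3.2 shows that $\tilde Y$ is well defined and 2-Lipschitz. Extend it to a 2-Lipschitz field with $|\tilde Y|\le1$, and put $Y=\Pi_i\tilde Y$ on $H_i\cap B(0,1/4)$. For $x\in H_i$ and $x'\in H_j$ in this ball,
$$|\Pi_i\tilde Y(x)-\Pi_j\tilde Y(x')|\le|(\Pi_i-\Pi_j)\tilde Y(x)|+2|x-x'|.$$
The first term vanishes for parallel hyperplanes. Otherwise, let $x_0$ be the point of $H_i\cap H_j$ nearest to $x$. Lemma 3.2 gives $\|\Pi_i-\Pi_j\|\,|x-x_0|\le|x-x'|$.

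- If $|x-x_0|\ge1/4$, the first term is at most $4|x-x'|$.
- If $|x-x_0|<1/4$, then $\tilde Y(x_0)$ is tangent to both hyperplanes. The first term equals $|(\Pi_i-\Pi_j)(\tilde Y(x)-\tilde Y(x_0))|$, which is at most $2|x-x'|$.

Thus $Y$ is well defined and 6-Lipschitz.

Choose orthogonal coordinates $(y,z)\in\mathbb R^p\times\mathbb R^{d-p}$ with $F=\{y=0\}$, where $p\in\{1,2\}$. Carry out the construction for each $e=\partial_{z_j}$. For small $c_0=c_0(d)$, the matrix of $z$-components of these fields is within $1/2$ of the identity on $B(0,4c_0)$. Multiplying by its inverse gives uniformly Lipschitz fields on that ball, tangent to all $H_i$, of the form
$$X_j=\partial_{z_j}+b_j\cdot\nabla_y,\qquad|b_j(y,z)|\le C|y|.$$
If $d=p=2$, there are no such fields, and the sums over $j$ below are empty.

### A.2 Differentiation along a tangent field

Let $X=X_j$ and $\mathbf J=\gamma\nabla u$. We claim that, for every coordinate index $l$,
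$$\|X\cdot\nabla u\|_{H^1(B(0,2c_0))}+\|\operatorname{div}(\mathbf J_lX)\|_{L^2(B(0,2c_0))}\le C.\tag{9}$$

Multiply $X$ by a cutoff supported in $B(0,4c_0)$ and equal to one on $B(0,2c_0)$. Let $\Phi_t$ be the resulting flow. It preserves each $H_i$ and each component of their complement in $B$, so $\gamma\circ\Phi_t=\gamma$. For small $t$, it satisfies $\|D\Phi_t-I\|_\infty\le C|t|$.

As in the usual pullback argument [7, Appendix B], $u\circ\Phi_t$ solves an equation whose coefficient matrix is $\gamma(I+O(t))$. It has the same trace as $u$, so the energy estimate gives $\|\nabla(u\circ\Phi_t-u)\|_2\le C|t|$. Consequently,
$$\|g\circ\Phi_t-g\|_2\le C|t|\qquad\text{for }g=\partial_lu\text{ and }g=\mathbf J_l.$$
For a test function $\varphi$, a change of variables then gives
$$\Big|\int gX\cdot\nabla\varphi\Big|=\lim_{t\to0}\frac1{|t|}\Big|\int\big((g\circ\Phi_{-t})\det D\Phi_{-t}-g\big)\varphi\Big|\le C\|\varphi\|_2.$$
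Hence $\|\operatorname{div}(gX)\|_2\le C$. The claim follows from the distributional identity
$$\partial_l(X\cdot\nabla u)=\operatorname{div}(X\partial_lu)+(\partial_lX)\cdot\nabla u-(\operatorname{div}X)\partial_lu,$$
which holds for $u\in H^1$ by smooth approximation.

### A.3 The equation on transversal slices

Put $w_j=X_j\cdot\nabla u$ and $G=\gamma\nabla_yu-\sum_jb_j\mathbf J_{z_j}$. Since $\operatorname{div}\mathbf J=0$,
$$\operatorname{div}_yG=g:=-\sum_j\operatorname{div}(\mathbf J_{z_j}X_j).$$
By (9), $g\in L^2(B(0,2c_0))$. For almost every $|z|<c_0$, the identity therefore holds on the slice $|y|<c_0$. Define
$$A(z)^2=\int_{|y|<c_0}\big(|\nabla u|^2+g^2+|w|^2+|\nabla_yw|^2\big)\,dy.$$
Then $\int_{|z|<c_0}A(z)^2\,dz\le C$ by (9). It suffices to prove
$$\int_{|y|<\delta}|\nabla u(y,z)|^2\,dy\le C\delta^\beta A(z)^2.\tag{10}$$

**Case (i).** Here $p=1$. We have $\partial_{z_j}u=w_j-b_j\partial_yu$ and $G=\gamma\big((1+|b|^2)\partial_yu-b\cdot w\big)$. Hence $|\nabla u|\le C(|G|+|w|)$. On the slice, $G$ and $w$ have $H^1$ norm at most $CA(z)$. The slice is an interval, so they are bounded by $CA(z)$. This proves (10) with $\beta=1$.

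**Case (ii).** Here $p=2$, and $G=\gamma\nabla_yu+R$ with $|R|\le C|y||\nabla u|$. Put $e(r)^2=\int_{|y|<r}\gamma|\nabla_yu|^2\,dy$. Let $\tilde u$ be the planar solution for $\gamma(\cdot,z)$ in $|y|<r$ with the trace of $u(\cdot,z)$. Testing the slice equation with $u-\tilde u$ and using Poincaré's inequality gives
$$\|\nabla_y(u-\tilde u)\|_{L^2(|y|<r)}\le CrA(z).$$
The function $\tilde u$ minimizes energy and satisfies (4). Therefore
$$e(r/2)\le2^{-\lambda_*}e(r)+CrA(z).$$
Since $\lambda_*<1$, iteration gives $e(\delta)\le C\delta^{\lambda_*}A(z)$.

The planar Sobolev embedding $H^1\subset L^{2/(1-\lambda_*)}$ gives $\int_{|y|<\delta}|w|^2\le C\delta^{2\lambda_*}A(z)^2$. As $|\nabla u|\le C(|\nabla_yu|+|w|)$, inequality (10) follows. ∎

## B Proof of Lemma 4.1

Let $\Theta$ be an eigenfunction of (2) with $\lambda=\lambda(\sigma)$. Let $h$ be the continuous increasing branch of $\arctan(K\tan\psi)$ with $h(0)=0$. Its derivative
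$$h'(\psi)=\big(K^{-1}\cos^2\psi+K\sin^2\psi\big)^{-1}$$
is even, $\pi$-periodic and decreasing on $[0,\pi/2]$. We have $h'(a)=1$, $h(a)=\pi/2-a$, and $h^{-1}(\psi)=h(\psi+\pi/2)-\pi/2$. It follows that, for both $h$ and its inverse, and for $0\le s\le\pi/2$,
$$|h^{\pm1}(\psi)-\psi|\le\frac\pi2-2a,\qquad h^{\pm1}(\psi+2s)-h^{\pm1}(\psi)\le2h(s).\tag{11}$$

**(i).** Let $\psi$ be a continuous argument of $\sigma\Theta'+i\lambda\Theta$. Then
$$0<\psi'=\lambda(\sigma^{-1}\cos^2\psi+\sigma\sin^2\psi)\le\lambda\max\{1,1/h'(\psi)\},$$
by convexity in $\sigma$. Over one period, $\psi$ increases by a positive multiple of $2\pi$. Hence $2\pi\lambda\ge\int_0^{2\pi}\min\{1,h'\}=8a$.

**(ii).** Put $\xi=\psi$ where $\sigma=1$, and $\xi=h(\psi)$ where $\sigma=K$. Then $\xi$ is an argument of $\Theta'+i\lambda\Theta$. It grows at rate $\lambda$ between jumps and is transformed by $h^{\pm1}$ at each jump. Its total increase is at least $2\pi$. With at most two jumps, (11) gives $2\pi\le2\pi\lambda+\pi-4a$, which is $\lambda\ge\lambda_3$.

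**(iii).** We may assume $\lambda<1$. Put $s=\pi\lambda/2$. By the second inequality in (11), the constant half-circle and its two end jumps together increase $\xi$ by at most $2h(s)$. The other arcs contribute $2s$, and the other two jumps contribute at most $\pi-4a$. Hence
$$h(s)+s\ge\frac\pi2+2a.\tag{12}$$
The left side increases with $s$, so it suffices to check equality at $s_5=\pi\lambda_5/2\in(2a,\pi/2)$. Since $\cos(2s_5-2a)=k^2$,
$$\tan s_5\,\tan(s_5-2a)=\frac{\cos2a-\cos(2s_5-2a)}{\cos2a+\cos(2s_5-2a)}=\frac{k-k^2}{k+k^2}=\frac1K.$$
Thus $h(s_5)=\pi/2-(s_5-2a)$, as required.

**(iv).** The Rayleigh quotient gives $\lambda(\sigma)^2\le K$. If $\int\sigma\Theta^2=1$, then $\Theta$ is bounded in $H^1$, and (2) gives $\|\Theta\|_{W^{1,\infty}}\le C$. Inserting $\Theta$ into the quotient $\int\tilde\sigma\Theta'^2/\min_t\int\tilde\sigma(\Theta-t)^2$ yields
$$\lambda(\tilde\sigma)^2\le\lambda(\sigma)^2+C\|\sigma-\tilde\sigma\|_{L^1}.$$
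Exchange $\sigma$ and $\tilde\sigma$, and use (i). ∎

## C Proof of Lemma 5.1

**The singular solution.** Suppose first that $\kappa=K$. The angular profile $\sigma$ of $\gamma_{P_0}$ is symmetric about the $x_2$-axis. On $[-\pi/2,\pi/2]$ it takes the values $1,K,1$ on three consecutive arcs. Multiplied by $\lambda$, their lengths are $(a,2a,a)$ for the hexagon and $(s_5,s_5-a,a)$ for the pentagon.

Solve (2) with $\Theta(-\pi/2)=0$ and $\Theta'(-\pi/2)=1$, and follow the angle $\xi$ of Appendix B from $\xi=0$. At the end of the second arc it equals $h(a)+2a$ or $h(s_5)+s_5-a$. Both numbers equal $\pi/2+a$, the second by equality in (12). The next jump takes $\xi$ to $h^{-1}(\pi/2+a)=\pi-a$, and the last arc takes it to $\pi$. Thus $\Theta(\pi/2)=0$, and odd reflection gives a periodic eigenfunction.

If $\kappa=1/K$, the angular profile is $1/\sigma$. We then replace $\Theta$ by $\sigma\Theta'$, which solves (2) for $1/\sigma$ with the same $\lambda$.

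In polar coordinates of the $(x_1,x_2)$-plane, put $U=r^\lambda\Theta(\theta)$. This function is locally in $H^1$ and solves the equation off $\{r=0\}$. That set has zero capacity, so $U$ is a solution in $B=B(0,\ell)$. The gradient bound holds because $\lambda^2\Theta^2+\Theta'^2$ is bounded below.

**Approximation.** We use Lax's duality argument [14]. Write $\gamma=\gamma_{P_0}$, and let $g\in L^2(B)$ be orthogonal to all solutions in $\Omega$. Extend $g$ by zero, and let $w\in H_0^1(\Omega)$ solve $-\nabla\cdot(\gamma\nabla w)=g$. The orthogonality says that the conormal derivative of $w$ vanishes on $\partial\Omega$. Hence $w=0$ near $\partial\Omega$.

In $\Omega\setminus\overline B$, the function $w$ is harmonic off finitely many hyperplanes. If it vanishes on one side of a flat piece of interface, its Cauchy data from the other side vanish, so it vanishes on that side too. The set $\Omega\setminus\overline B$ remains connected after the ridges are removed. Therefore $w=0$ outside $B$, so $w\in H_0^1(B)$ and
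$$\int_BgU=\int_B\gamma\nabla w\cdot\nabla U=0.$$
Thus $U$ is a limit in $L^2(B)$ of solutions in $\Omega$. Caccioppoli's inequality gives convergence in $H^1(B(0,\ell/2))$. Since polynomials are dense in $H^{1/2}(\partial\Omega)$, the boundary data may be taken polynomial. ∎
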